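\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\len}{len}
\newcommand{\C}{\mathbb C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}

\title{Exact Learning Coefficients for Overparameterized Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CP decomposition, which writes a tensor as a sum of rank-one terms, is a singular model. Its marginal likelihood and Bayesian generalization error are governed by the real log canonical threshold (RLCT), also called the learning coefficient. For matrices this quantity has been known since 2005, but for tensors its exact value has remained open. We determine it for $I\times J\times K$ tensors with $I\le J\le K$. (I) For the zero target, we obtain a closed formula for every fitted rank, in all but finitely many formats. (II) For a target of rank $r\le J/12-1$ with linearly independent factors, we obtain the exact value for every fitted rank outside an interval of length at most $3(r+1)K$ just below $JK$. Below this interval, each redundant component adds exactly $I/2$. Above it, the coefficient equals that of reduced-rank regression on an unfolding, except at two fitted ranks in cubic formats. The proof splits off the Hessian part of the loss and evaluates the residual singularity by counting jets.
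\end{abstract}

\noindent\textbf{Keywords:} tensor decomposition, overparameterized models, singular learning theory, real log canonical threshold, rank selection

\section{Introduction}

\subsection{Background}

The CP decomposition is a basic model for multiway data and a standard tool for learning latent variable models \cite{KB,AGHKT}. The true rank is rarely known, so the fitted model often has redundant components. The Hessian of the loss is then degenerate, and the number of parameters no longer measures complexity.

Singular learning theory replaces half the number of parameters by the \emph{learning coefficient} $\lambda$ \cite{W09}. With $n$ samples, the negative log marginal likelihood has penalty $\lambda\log n$, and the Bayesian generalization error is asymptotic to $\lambda/n$. The value of $\lambda$ is also the input required by the singular BIC \cite{DP}.

For matrix factorization, Aoyagi and Watanabe \cite{AW} computed $\lambda$ for all sizes and ranks. Yoshida and Watanabe \cite{YW} took up the corresponding problem for three-way tensors and proved an upper bound. To our knowledge, no matching lower bound has been obtained. One obstacle is that the proof for matrices relies on row and column elimination, which has no counterpart for tensors.

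\subsection{Our study}

Our starting point is the Hessian rank bound of Muta and Imaizumi \cite{MI}. They write the loss near a minimizer as $\|u\|^2+\mathrm{Res}(v)$ and discard the residual. Monotonicity and diffeomorphism invariance of the RLCT then show that twice the local RLCT is at least the Hessian rank. For a tensor of true rank $r$, the Hessian rank at the natural minimizer is $r(I+J+K-2)$. We carry out this splitting on jets, and we evaluate the residual instead of discarding it.

Let $H$ be the fitted rank. Our contributions are as follows.
\begin{itemize}
\item \textit{The cost of a redundant component (Main Theorem~\ref{thm:low})}: We prove that
\[
2\lambda=r(I+J+K-2)+I(H-r)
\]
for all $H$ up to nearly $JK$. This extends far beyond the rank at which the model has more parameters than the tensor has entries.
\item \textit{The transition to saturation (Main Theorem~\ref{thm:high})}: We determine how $2\lambda$ reaches its maximum $IJK$. The answer agrees with the formula of \cite{AW} for $I\times JK$ matrices, with exactly two exceptions when $I=J=K$.
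\item \textit{Bayesian rank selection (Corollary~\ref{cor:bayes})}: We obtain the exact rate at which the marginal likelihood penalizes an overfitted rank.
\end{itemize}
For $r=0$ and $J+K\ge30$, the two theorems cover every $H$. For $r\ge1$, the first theorem needs $J\ge12(r+1)$, and between the two ranges there is a short interval in which we only have two-sided bounds.

The proof has two technical ingredients. First, a tangent space argument linearizes $r$ of the components. It applies at all minimizers at once, so we never classify the decompositions of the target. Second, we reduce the residual to a permutation-symmetric sequence of rank-one matrices. We show that each nonlinear relation among them forces a loss of dimension early in the sequence, and that this loss pays for the relation.

\subsection{Related Works}

We discuss (i) exact learning coefficients, (ii) splitting arguments and bounds, and (iii) tools from algebraic geometry. This work belongs to (i).

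(i) The result of \cite{AW} was extended to deep linear networks in \cite{A24,LR}. A recent preprint \cite{Arcs} derives it by counting arcs. In these models the parameters enter through products of matrices. Local coefficients at certain singularities of polynomial networks are studied in \cite{Gr}.

(ii) The closest work is \cite{YW}, whose upper bound compares the redundant components with reduced-rank regression on an unfolding. Kurumadani \cite{Ku} gives upper bounds for three-layer networks. Regular directions are split off in \cite{MI}, and in \cite{FMY} for low-rank adaptation. Our main contribution is on the side of lower bounds.

(iii) We use Musta\c{t}\u{a}'s description of log canonical thresholds by jets \cite{Mu}. Lemma~\ref{lem:linear} is a version of the count of arcs on determinantal varieties \cite{Do}. The codimension of the set $S_g$ in Lemma~\ref{lem:sym} is a jet version of geometric rank \cite{KMZ}. Imposing double points at generic points, as in Lemma~\ref{lem:nonlinear}, is a classical device going back to Terracini. That sums of many copies of a polynomial map have mild singularities is known in general \cite{GH}. Here we need the exact threshold for a given number of copies.

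\subsection{Notation}

We write $x_+=\max(x,0)$ and $G(q)=\lfloor q_+^2/4\rfloor$. The norm $\|\cdot\|$ is Euclidean. For $N\ge1$, let $A_N=\C[t]/(t^N)$. We regard $A_N^d$ as an affine space of dimension $Nd$. The length $\len$ of a module is its dimension over the coefficient field.

\section{Preliminaries}

\subsection{Setup: Learning a Low-Rank Tensor}

Let $I\le J\le K$ and $H\ge1$. A parameter is $w=(a_h,b_h,c_h)_{h\le H}$ with $a_h\in\mathbb R^I$, $b_h\in\mathbb R^J$ and $c_h\in\mathbb R^K$. The model and its loss are
\[
T(w)=\sum_h a_h\otimes b_h\otimes c_h,\qquad R(w)=\|T(w)-T^\star\|^2 .
\]
We use the letter $T$ for any number of components. If one observes $T^\star$ with standard Gaussian noise, then $R/2$ is the Kullback--Leibler divergence.

\paragraph{Assumptions} The following hold throughout.

\begin{assumption}[Independent factors]
$T^\star=T(\theta^\star)$, where $\theta^\star=(a_s^\star,b_s^\star,c_s^\star)_{s\le r}$ and $0\le r\le\min(I,H)$. Each of the families $(a_s^\star)$, $(b_s^\star)$, $(c_s^\star)$ is linearly independent.
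\end{assumption}

\begin{assumption}
The parameter set $W$ is a closed ball whose interior contains $w^\star=(\theta^\star,0)$.
\end{assumption}

\subsection{Our Interest: The Learning Coefficient}

The learning coefficient $\lambda$ is the RLCT of $R$ on $W$. It is characterized by
\begin{equation}\label{eq:vol}
\operatorname{vol}\{w\in W:R(w)\le\varepsilon^2\}=\varepsilon^{2\lambda+o(1)}\qquad(\varepsilon\to0),
\end{equation}
see \cite{W09}. Replacing $W$ by a small neighborhood of a zero $w$ defines the local RLCT $\lambda(R,w)$. By compactness, a lower bound on $\lambda(R,w)$ at all zeros is a lower bound on $\lambda$. The local RLCT is unchanged by analytic diffeomorphisms, and by replacing $R$ with a function lying between two positive multiples of $R$ \cite{W09,MI}.

\subsection{Jets}

Let $F$ be a polynomial map with real coefficients on a Zariski open set $\mathcal U\subset\C^d$. Put
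\[
J_N(F)=\{w\in A_N^d:\ (w\bmod t)\in\mathcal U,\ F(w)=0\}.
\]
The complex log canonical threshold of $F$ on $\mathcal U$ equals $\inf_N\codim J_N(F)/N$ \cite{Mu}. A resolution of singularities over $\mathbb R$ shows that the real threshold is at least the complex one \cite{Sa}. We use these facts in the following form.

\begin{proposition}[\cite{Mu,Sa}]\label{prop:mus}
If $\codim J_N(F)\ge\kappa N$ for all $N$, then $2\lambda(\|F\|^2,w)\ge\kappa$ at every real zero $w\in\mathcal U$.
\end{proposition}

\section{Main Results}

We first treat fitted ranks below the transition near $JK$, and then the transition itself. Define
\[
\eta(q)=\begin{cases}1/2&\text{if }I=J=K\text{ and }q=3,\\ 1/4&\text{if }I=J=K\text{ and }q=5,\\0&\text{otherwise.}\end{cases}
\]

\subsection{The Cost of a Redundant Component}

\begin{maintheorem}[The Linear Regime]\label{thm:low}
Suppose that one of the following holds:
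\begin{itemize}
\item[(i)] $r=0$, $J+K\ge30$ and $H\le JK-I+1$;
\item[(ii)] $r\ge1$, $J\ge12(r+1)$ and $H\le JK-3(r+1)K$.
\end{itemize}
Then
\[
2\lambda=r(I+J+K-2)+I(H-r).
\]
\end{maintheorem}

The first term is the Hessian rank at $w^\star$. The second is therefore the exact gap in the bound of \cite{MI}. It depends only on the smallest dimension of the tensor.

\paragraph{Proof Outline}
The residual is a zero-target problem in which some linear equations have been removed. Let $\cL_1,\dots,\cL_I$ be direct summands, of coranks $\rho_1,\dots,\rho_I$, of the module of bilinear forms on $\C[[t]]^J\times\C[[t]]^K$. Let $\Phi_N(H)$ be the codimension of
\[
\Big\{w\in A_N^{H(I+J+K)}:\ \sum_{h\le H}a_{hm}f(b_h,c_h)=0\ \text{ for all }m\le I,\ f\in\cL_m\Big\}.
\]
If all $\rho_m$ vanish, this set is $J_N(T)$. The following estimate is proved in Appendix~\ref{app:res}.

\begin{proposition}[Residual bound]\label{prop:res}
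\leavevmode
\begin{itemize}
\item[(a)] Let all $\rho_m=0$ and $J+K\ge30$. If $H\le JK-I+1$, then $\Phi_N(H)\ge NIH$. If $H\ge JK-I+1$, then $\Phi_N(H)\ge N(IJK-G(q)-\eta(q))$ with $q=JK+I-H$.
\item[(b)] Let $1\le r\le I$ and $J\ge12(r+1)$. Let $\rho_m=r+J+K-2$ for $m\le r$, and $\rho_m=r$ for $m>r$. If $H\le JK-3(r+1)K$, then $\Phi_N(H)\ge NIH$.
\end{itemize}
\end{proposition}

Two lemmas reduce the theorem to this proposition. The first turns the target into a variable.

\begin{lemma}\label{lem:free}
Let $\widetilde R(w,\theta')=\|T(w)-T(\theta')\|^2$, where $\theta'$ has $r$ components. At every zero $w$ of $R$, we have $\lambda(R,w)=\lambda(\widetilde R,(w,\theta^\star))$.
\end{lemma}

\begin{proof}
The true factors are independent. Hence, near $\theta^\star$, there is an analytic map $\theta'\mapsto\Gamma(\theta')\in GL_I\times GL_J\times GL_K$ with $\Gamma(\theta^\star)=\mathrm{id}$ and $\Gamma(\theta')\theta^\star=\theta'$. The substitution $w=\Gamma(\theta')\tilde w$ turns $\widetilde R$ into $\|\Gamma(\theta')(T(\tilde w)-T^\star)\|^2$. This lies between two positive multiples of $R(\tilde w)$.
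\end{proof}

The second plays the role of the splitting lemma. Let $\mathcal U_r$ be the open set of complex tuples $(a_s,b_s,c_s)_{s\le r}$ in which the $a_s$ are independent, the $b_s$ are independent, and all $c_s\ne0$. For $\theta,\theta'\in\mathcal U_r$, a tangent vector $\xi$, and a tuple $y$ of $H-r$ components, put
\[
F(\theta,\theta',y)=T(\theta)-T(\theta')+T(y),\qquad F_{\rm lin}(\theta,\xi,y)=dT_\theta(\xi)+T(y).
\]

\begin{lemma}[Splitting on jets]\label{lem:split}
$\codim J_N(F)\ge\codim J_N(F_{\rm lin})$.
\end{lemma}

\begin{proof}
Write $y=(a,p)$, where $p$ collects the pairs $(b_h,c_h)$. Let $M(p)$ be the image of the linear map $a\mapsto T(a,p)$, and let $k(p)$ be the dimension of its kernel. Put $\Xi(\theta,p)=\{\xi:dT_\theta(\xi)\in M(p)\}$.

Take a generic point $(\theta,\theta',a,p)$ of a largest component of $J_N(F)$, and write $\operatorname{td}$ for transcendence degree over $\C$. Given $(\theta,p)$, the point $\theta'$ solves $T(\theta')\in T(\theta)+M(p)$. The tangent space of this system at $\theta'$ is $\Xi(\theta',p)$. Hence
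\[
\operatorname{td}(\theta,\theta',p)\le\operatorname{td}(\theta,p)+\dim\Xi(\theta',p).
\]
Add the same inequality with $\theta$ and $\theta'$ exchanged. For some $\theta''\in\{\theta,\theta'\}$ we obtain
\[
\dim J_N(F)\le\operatorname{td}(\theta'',p)+\dim\Xi(\theta'',p)+k(p)\le\dim J_N(F_{\rm lin}).
\]
The two ambient spaces have the same dimension.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{thm:low}]
Put $\delta=I+J+K-2$. Near $w^\star$, the loss vanishes when the true components are rescaled with product one and $a_h=0$ for $h>r$. These points form a manifold of codimension $r\delta+I(H-r)$. Its $\varepsilon$-neighborhood and \eqref{eq:vol} give, for every $H$,
\begin{equation}\label{eq:easy}
2\lambda\le r\delta+I(H-r).
\end{equation}
In case (i), Propositions~\ref{prop:mus} and~\ref{prop:res}(a) give the reverse inequality.

In case (ii), let $w$ be any zero of $R$. For a generic linear form $\varphi$, the matrix $\sum_h\varphi(c_h)a_hb_h^\top$ has rank $r$. Apply the Cauchy--Binet formula to a nonzero $r\times r$ minor. It shows that some $r$ components of $w$ form a point of $\mathcal U_r$. By Lemmas~\ref{lem:free} and~\ref{lem:split} and Proposition~\ref{prop:mus}, it suffices to prove
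\begin{equation}\label{eq:goal}
\codim J_N(F_{\rm lin})\ge N\big(r\delta+I(H-r)\big).
\end{equation}

Fix a jet $\theta$, and let $\Lambda$ be the image of $dT_\theta$. The fiber of $J_N(F_{\rm lin})$ over $\theta$ has codimension
\[
\len\Lambda+\codim\{y:T(y)\in\Lambda\}.
\]
Change bases over $A_N$ so that $a_s=e_s$ and $b_s=e_s$. Then $\Lambda=\bigoplus_m e_m\otimes\Lambda_m$. Here $\Lambda_m$ is generated by the $e_s\otimes c_s$, together with $A_N^J\otimes c_m$ and $e_m\otimes A_N^K$ if $m\le r$. So $\Lambda_m$ has at most $\rho_m$ generators, with $\rho_m$ as in Proposition~\ref{prop:res}(b). Lift these generators to $\C[[t]]$ and choose a summand $\cL_m$ of corank $\rho_m$ that annihilates them. The proposition gives $\codim\{y:T(y)\in\Lambda\}\ge NI(H-r)$.

Let $d_{sm}\le N$ be the largest order to which $c_s$ and $c_m$ are proportional. Their span has length $2N-d_{sm}$. Counting row by row in each $\Lambda_m$ gives
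\[
\len\Lambda=Nr\delta-2\sum_{s<m}d_{sm}.
\]
The jets $\theta$ with prescribed $(d_{sm})$ have codimension at least $(K-1)\sum_{m\ge2}\max_{s<m}d_{sm}$. This is at least $2\sum_{s<m}d_{sm}$, because $K-1\ge2r$. Adding the three terms proves \eqref{eq:goal}.
\end{proof}

\subsection{The Transition to Saturation}

\begin{maintheorem}[The Transition]\label{thm:high}
Suppose that $J+K\ge30$ and $H>JK-I+r$. Put $q=JK+I-H-r$. Then
\[
2\lambda=IJK-G(q)-\eta(q).
\]
\end{maintheorem}

In this range, $IJK-G(q)$ is twice the learning coefficient of rank-$H$ factorization of an $I\times JK$ matrix of rank $r$ \cite{AW}. So restricting the second factor to products $b_h\otimes c_h$ has no effect, apart from the two cases with $\eta(q)>0$. In those cases all three modes degenerate at once, at fractional speeds.

\paragraph{Proof Outline}
The upper bound comes from the next lemma, which is proved in Appendix~\ref{app:upper}. Put $(n_1,n_2,n_3)=(I,J,K)$ and $q_\iota=n_\iota+IJK/n_\iota-H-r$, so that $q_1=q$.

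\begin{lemma}[Weighted degenerations]\label{lem:upper}
Let $r\le I-2$ and $H\ge JK-I+2$. For $\iota=1,2,3$, let $u^\iota\in[0,\infty)^{n_\iota}$ be nonincreasing, with its last $r$ entries equal to zero. Then
\[
2\lambda\le IJK+\sum_{i,j,k}(u^1_i+u^2_j+u^3_k-1)_+-\sum_{\iota}\sum_i(q_\iota+1-2i)u^\iota_i .
\]
\end{lemma}

\begin{proof}[Proof of Main Theorem~\ref{thm:high}]
After a change of sign, $\widetilde R$ is the zero-target loss with $H+r$ components. So Lemma~\ref{lem:free} and Propositions~\ref{prop:mus} and~\ref{prop:res}(a) give the lower bound.

For the upper bound, note that the hypothesis says $q<2(I-r)$. If $q\le1$, then $H\ge JK$. Complete the matrices $b^\star_s\otimes c^\star_s$ to a basis by small matrices $b_h\otimes c_h$, and set $a_h=0$ for $h>r$. This gives a zero of $R$ near $w^\star$ at which $T$ is a submersion, so $2\lambda\le IJK$.

Let $q\ge2$, so that $r\le I-2$. If $H=JK-I+1$, then $r=0$ and the claimed value is $IH$, so \eqref{eq:easy} suffices. Otherwise Lemma~\ref{lem:upper} applies. Taking $u^1$ equal to $1$ on its first $\lfloor q/2\rfloor$ entries, and all other weights zero, gives $2\lambda\le IJK-G(q)$.

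Finally let $I=J=K$. For $q=3$, take every $u^\iota=(\frac12,0,\dots,0)$, which gives $IJK+\frac12-3$. For $q=5$, take every $u^\iota=(\frac12,\frac14,0,\dots,0)$, which gives $IJK+\frac54-\frac{15}2$. These are the claimed values.
\end{proof}

\section{Application}

We spell out the consequence for rank selection. Suppose that we observe $n$ independent copies of $T^\star$ with standard Gaussian noise, and that the prior has a positive smooth density on $W$. Let $F_n(H)$ be the negative log marginal likelihood at rank $H$. By \cite{W09}, $F_n(H)$ equals the negative log likelihood of the truth plus $\lambda\log n+O_p(\log\log n)$. The expected Bayesian generalization error is $\lambda/n+o(1/n)$. Main Theorem~\ref{thm:low} therefore gives the following.

\begin{corollary}\label{cor:bayes}
Under the hypotheses of Main Theorem~\ref{thm:low},
\[
F_n(H)-F_n(r)=\tfrac12I(H-r)\log n+O_p(\log\log n),
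\]
and the expected Bayesian generalization error is $\{IH+r(J+K-2)\}/(2n)+o(1/n)$.
\end{corollary}

Counting parameters would charge $I+J+K-2$ per redundant component instead of $I$. This overstates the penalty by a factor of about three for cubic tensors, and by more for unbalanced ones.

For example, let $I=J=K=30$ and $r=1$. The parameter count $88H$ exceeds the number of entries, $27000$, from $H=307$ on. Yet $2\lambda=30H+58$ for all $H\le720$. For $H=924,\dots,928$, the values of $2\lambda$ are
\[
26993.75,\quad 26996,\quad 26997.5,\quad 26999,\quad 27000.
\]

\section{Conclusion}

We computed the learning coefficient of the three-way CP model by splitting off the Hessian part of the loss and evaluating the residual. For the zero target, the answer is complete whenever $J+K\ge30$.

Several cases remain open. For $r\ge1$ and $J\ge12(r+1)$, we have not determined $\lambda$ when $JK-3(r+1)K<H\le JK-I+r$. Since $\Phi_N$ is nondecreasing in $H$, our proof shows that \eqref{eq:easy} is off by at most $3(r+1)IK$ there. We also do not treat the finitely many formats with $J+K<30$, larger true ranks below the transition, tensors of higher order, or the coefficient of $\log\log n$.

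\appendix

\section*{Additional Notation in the Appendix}

Let $\Omega\supset\C$ be an algebraically closed field, let $\cO=\Omega[[t]]$, and let $\ord$ be the order in $t$. A \emph{lattice} is a finitely generated $\cO$-module of full rank. A module is \emph{defined over} a subfield $E$ if it has generators with coordinates in $E((t))$. We record elementary divisors by their orders.

For $x\in\cO^d$ and $\C\subset E\subset\Omega$, put
\[
\codim(x\mid E)=\lim_{M\to\infty}\big(dM-\operatorname{trdeg}_E(x\bmod t^M)\big).
\]
This quantity satisfies the chain rule and does not decrease when $E$ grows.

\section{Full Proof of the Residual Bound}\label{app:res}

\subsection{Tangent Lattices}

\begin{lemma}\label{lem:tan}
Let $\codim(x\mid E)<\infty$. Let $L$ be the $\cO$-span of the vectors $\partial x$, where $\partial$ runs over the derivations of $\Omega$ over $E$, applied to each coefficient. Then:
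\begin{itemize}
\item[(i)] $\len(\cO^d/L)\le\codim(x\mid E)$;
\item[(ii)] $L$ lies in every lattice that is defined over $E$ and contains $x$;
\item[(iii)] $\ord df_x(\xi)\ge\ord f(x)$ for all $\xi\in L$ and all polynomials $f$ over $E((t))$;
\item[(iv)] no nonzero polynomial over $E$ vanishes at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
In characteristic zero, the vectors $\partial x\bmod t^M$ form a space of dimension $\operatorname{trdeg}_E(x\bmod t^M)$. This gives (i). Each $\partial$ is a derivation of $\Omega((t))$ that kills $E((t))$ and does not lower orders. This gives (ii) and, since $\partial(f(x))=df_x(\partial x)$, also (iii). If $f(x)=0$, then $df_x=0$ by (i) and (iii), so (iv) follows by induction on the degree.
\end{proof}

\subsection{Reduction to a Symmetric Sequence}

Consider points $p_l=(b_l,c_l)\in\cO^J\times\cO^K$ for $l\ge1$. Let $E_l$ be the field generated over $\C$ by the coefficients of $p_1,\dots,p_l$, and put $\kappa_l=\codim(p_l\mid E_{l-1})$. We call the sequence \emph{symmetric} if all $\kappa_l$ are finite and every finite permutation of the $p_l$ is induced by an automorphism of $\Omega$ over $\C$. Then $\kappa_l$ is nondecreasing.

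Symmetry has the following consequence, which we use repeatedly.
\begin{itemize}
\item[(S)] Suppose that a vector is attached to each $p_l$ in a permutation-invariant way, and that these vectors span a module with $\nu$ generators. Then any $\nu$ of them span it.
\end{itemize}
Indeed, some $\nu$ of them span it by Nakayama's lemma, and the automorphisms carry this subset to any other. The same holds for the indices outside a fixed finite set.

We extend the scalars of $\cL_m$ to $\cO$. Let $\nu_m(\sigma)$ be the number of elementary divisors less than $\sigma$ of the evaluation map $f\mapsto(f(p_l))_{l\ge1}$ on $\cL_m$.

\begin{lemma}\label{lem:sym}
$\Phi_N$ is concave and nondecreasing in $H$, and $\Phi_N(0)=0$. For each $H$, there is a symmetric sequence with
\begin{equation}\label{eq:sym}
\Phi_N(H)\ge\sum_{l\le H}\kappa_l+\sum_{m\le I}\sum_{\sigma=1}^N\min\{H,\nu_m(\sigma)\}.
\end{equation}
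\end{lemma}

\begin{proof}
Fix jets $p=(p_1,\dots,p_H)$. The pairing $\sum_ha_{hm}f(p_h)$ between $A_N^H$ and $\cL_m/t^N\cL_m$ has left and right kernels of the same codimension $\ell_m(p)$. Hence $\Phi_N(H)$ is also the codimension of
\[
\{(g,p):\ g_m(p_h)=0\text{ for all }m,h\},\qquad\text{where }g_m\in\cL_m/t^N\cL_m .
\]
The fiber over $g$ is $S_g^H$, where $S_g$ is the nonempty set of common zeros of $g_1,\dots,g_I$. So $\Phi_N(H)$ is the minimum of $\codim\mathcal G+H\codim S_g$ over irreducible varieties $\mathcal G$ with generic point $g$. This proves the first assertion.

Take a minimizing $g$ and a largest irreducible component of $S_g$ over the algebraic closure of $\C(g)$. Let $p_1,p_2,\dots$ be independent generic points of this component. Extend them to power series with new, algebraically independent coefficients. Let $\Omega$ be the algebraic closure of $\bigcup_lE_l$. The sequence is symmetric.

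The point $(g,p_1,\dots,p_H)$ has codimension $\Phi_N(H)$, and $g$ lies in the right kernels. Hence $\Phi_N(H)\ge\sum_{l\le H}\kappa_l+\sum_m\ell_m(p)$. By symmetry, the least order of an $i\times i$ minor of the evaluation matrix is attained on any $i$ of the points. So the first $H$ points give its $H$ smallest elementary divisors, and $\ell_m(p)=\sum_{\sigma\le N}\min\{H,\nu_m(\sigma)\}$.
\end{proof}

From now on, we fix $H\ge K$ and such a sequence.

\subsection{Linear Degenerations}

Let $\cB$ and $\cC$ be the $\cO$-spans of all $b_l$ and of all $c_l$. They are lattices by Lemma~\ref{lem:tan}(iv). By (S), any $J$ of the $b_l$ form a basis of $\cB$, and any $K$ of the $c_l$ form a basis of $\cC$. Let $u_1\ge\dots\ge u_J$ and $v_1\ge\dots\ge v_K$ be their elementary divisors.

Let $L_l$ be the lattice of Lemma~\ref{lem:tan} for $p_l$ over $E_{l-1}$. For $l>K$, put $\kappa_l'=\kappa_l-\sum_ju_j-\sum_kv_k$. Since $\cB\oplus\cC$ is defined over $E_K$, Lemma~\ref{lem:tan} gives
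\begin{equation}\label{eq:colength}
L_l\subset\cB\oplus\cC,\qquad \len\big((\cB\oplus\cC)/L_l\big)\le\kappa_l'\qquad(l>K).
\end{equation}

\begin{lemma}\label{lem:linear}
We have $\sum_{l\le H}\kappa_l\ge\mathrm{Lin}+\sum_{K<l\le H}\kappa'_l$, where
\[
\mathrm{Lin}=\sum_j(H-J-1+2j)u_j+\sum_k(H-K-1+2k)v_k .
\]
\end{lemma}

\begin{proof}
Let $l\le J$ and $e=u_{J+1-l}$. Modulo $t^e$, the lattice $\cB$ has at most $l-1$ generators. By (S), $\cB+t^e\cO^J$ is defined over $E_{l-1}$. It contains $b_l$ and has colength $\sum_j\min(u_j,e)$. For $l>J$, use $\cB$ itself. Treat $c_l$ in the same way. By Lemma~\ref{lem:tan}(i) and (ii), $\kappa_l$ is at least the sum of the two colengths, and the excess is $\kappa'_l$ when $l>K$. In the sum over $l\le H$, the term $u_j$ occurs $(H-J+j)+(j-1)$ times, and similarly for $v_k$.
\end{proof}

Let $V$ be the lattice of bilinear forms with $f(\cB,\cC)\subset\cO$. Let $\bar\nu_m(\sigma)$ be the number of elementary divisors less than $\sigma$ of the inclusion $\cL_m\subset V$. This is the number of generators of the image of $\cL_m$ in $V/t^\sigma V$. For the module of all forms over $\cO$, the elementary divisors are $u_j+v_k$. Hence, with $U(\sigma)=\{(j,k):u_j+v_k<\sigma\}$,
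\begin{equation}\label{eq:interlace}
\max\{\nu_m(\sigma),\,|U(\sigma)|-\rho_m\}\le\bar\nu_m(\sigma)\le|U(\sigma)| .
\end{equation}

\subsection{Nonlinear Degenerations}

The difference $\bar\nu_m-\nu_m$ counts the relations among the $b_l\otimes c_l$ that are not explained by $\cB$ and $\cC$. The next lemma is the key step. For $1\le s<J$, put
\[
\beta_s=\frac{K-s}{K-1},\qquad l_s=(J-s+1)(K-s+1)+s-1=JK-(s-1)(J+K-s).
\]
Note that $l_s\ge l_{J-1}=2K-J+2>K$.

\begin{lemma}\label{lem:nonlinear}
Fix $m$ and $\tau\ge1$, and let $l(\tau)=\max\{\nu_m(\tau),K\}+1$. Then
\[
\sum_{\sigma\le\tau}\big(\bar\nu_m(\sigma)-\nu_m(\sigma)\big)\le\sum_{s=1}^{J-1}\beta_s\,\kappa'_{\min\{l_s,\,l(\tau)\}} .
\]
\end{lemma}

\begin{proof}
Let $Q=\{f\in\cL_m:\ord f(p_i)\ge\tau\text{ for all }i\}$. The left side is the length of $Q/(\cL_m\cap t^\tau V)$, which is isomorphic to $\cW=(t^{-\tau}Q+V)/V$. Every form representing an element of $\cW$ takes values in $\cO$ at all the $p_i$. For a finite set $A$ of indices, let
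\[
\cW_A=\{f\in\cW:\ f(b_i,\cC)\subset\cO,\ f(\cB,c_i)\subset\cO\ \text{ for }i\in A\}.
\]
Its length depends only on $|A|$.

For $|A|=s-1<J$, let $V_A$ consist of the $f\in V$ with $f(b_i,\cdot)=0$ and $f(\cdot,c_i)=0$ for $i\in A$. It has rank $(J-s+1)(K-s+1)$. Choose bases of $\cB$ and $\cC$ that contain these $b_i$ and $c_i$, and delete the corresponding rows and columns. This shows that every element of $\cW_A$ has a representative in
\[
\widetilde V_A=\{f\in V_A[t^{-1}]:\ f(p_i)\in\cO\text{ for all }i\}.
\]

\emph{Step 1: $\cW_A=0$ when $|A|=J-1$.}
A form in $\widetilde V_A$ is a product $\chi(b)\varphi(c)$, where $\chi$ generates the annihilator of $(b_i)_{i\in A}$ in the dual of $\cB$. For $i\notin A$, the value $\chi(b_i)$ is a unit, so $\varphi(c_i)\in\cO$. These $c_i$ span $\cC$, so the form lies in $V$.

It now suffices to fix $s<J$, put $l=\min\{l_s,l(\tau)\}$, and prove
\begin{equation}\label{eq:step}
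\len(\cW_A/\cW_{A\cup\{l\}})\le\beta_s\kappa'_l\qquad\text{for }A=\{1,\dots,s-1\}.
\end{equation}

\emph{Step 2: $df_{p_l}(L_l)\subset\cO$ for every $f\in\cW_A$.}
By \eqref{eq:colength}, this does not depend on the representative. By Lemma~\ref{lem:tan}(iii), it is enough that $Q$ or $\widetilde V_A$ be defined over $E_{l-1}$. If $l=l(\tau)$, then $Q$ is cut out by the first $l-1$ points by (S).

Let $l=l_s$. Evaluation at the points outside $A$ is injective on $V_A$ by Lemma~\ref{lem:tan}(iv). Let $e$ be its largest elementary divisor. Then $t^e\widetilde V_A$ is the kernel of evaluation modulo $t^e$ on $V_A$. These evaluations span a module with fewer than $\operatorname{rank}V_A$ generators. There are exactly $\operatorname{rank}V_A-1$ indices below $l$ and outside $A$. By (S), they cut out the kernel. Since $V_A$ is defined over $E_K$, the module $\widetilde V_A$ is defined over $E_{l-1}$.

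\emph{Step 3: averaging over $A$.}
Write $^*$ for the dual lattice. For $A'\subset\{1,\dots,l-1\}$, let
\[
\mathcal N_{A'}=\{\varphi\in L_l^*/(\cB\oplus\cC)^*:\ \varphi(b_i,0),\ \varphi(0,c_i)\in\cO\ \text{ for }i\in A'\cup\{l\}\}.
\]
By Step 2, $f\mapsto df_{p_l}$ maps $\cW_A$ into $\mathcal N_A$. Its kernel is $\cW_{A\cup\{l\}}$.

By symmetry, $\len\mathcal N_{A'}=\psi(|A'|)$ for some function $\psi$. This function is convex, because $\mathcal N_{A'}\cap\mathcal N_{A''}=\mathcal N_{A'\cup A''}$ and $\mathcal N_{A'}+\mathcal N_{A''}\subset\mathcal N_{A'\cap A''}$. We have $\psi(0)\le\kappa'_l$ by \eqref{eq:colength}. We have $\psi(K-1)=0$, because any $K$ of the points span both $\cB$ and $\cC$. Hence $\psi(s-1)\le\beta_s\kappa'_l$, which proves \eqref{eq:step}.
\end{proof}

We need the cumulative weights
\[
B(x)=\sum\{\beta_s:\ 1\le s<J,\ (s-1)(J+K-s)<x\}.
\]
Since $s\le K-1$, we have
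\[
\beta_2+\dots+\beta_s=(s-1)\Big(1-\frac{s}{2(K-1)}\Big)\le\frac{(s-1)(J+K-s)}{2J}.
\]
Together with $I\le J$, this gives
\begin{equation}\label{eq:B}
B(x)\le1\quad(x\le J+K-2),\qquad IB(x)\le I+\frac{x-1}2\quad(x\ge1).
\end{equation}

\subsection{Reduction to a Finite Certificate}

Put $Y=JK-H$ and $q=Y+I$. Let
\[
q_2=J+IK-H=q-(J-I)(K-1),\qquad q_3=K+IJ-H=q-(K-I)(J-1).
\]
Call a nondecreasing function $\alpha:\{Y,\dots,JK\}\to[0,1]$ \emph{admissible} if
\[
\alpha(Y)=0,\qquad I\alpha(x)B(x)\le x-Y\ \text{ for all }x,\qquad \alpha(JK-K)=1\ \text{ when }J\ge2 .
\]
By \eqref{eq:B}, the middle condition holds automatically for positive $x\ge2q-1$.

\begin{lemma}\label{lem:cert}
Let $\alpha_1,\dots,\alpha_I$ be admissible. Let $z$ be a nonnegative $J\times K$ matrix with total sum $Z$ such that:
\begin{itemize}
\item[(Z1)] $z_{jk}\le I$ for $(j,k)\ne(J,K)$;
\item[(Z2)] the first $j$ rows sum to at least $j(q_2-j)$ for all $j\le J$, and the first $k$ columns sum to at least $k(q_3-k)$ for all $k\le K$;
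\item[(Z3)] for every set $U$ of $JK-\mu$ cells containing $(J,K)$, and all integers $x_m\in[\max(Y,\mu),JK]$,
\[
\sum_{(j,k)\in U}z_{jk}\ge\sum_m\big\{\alpha_m(x_m)\rho_m+(1-\alpha_m(x_m))(x_m-\mu)\big\}.
\]
\end{itemize}
Then $\Phi_N(H)\ge N(IJK-Z)$.
\end{lemma}

\begin{proof}
Fix $m$. Put $x(\sigma)=JK-\min\{H,\nu_m(\sigma)\}$ and $\pi_\sigma=\alpha_m(x(\sigma))$, with $\pi_{N+1}=0$. Then $\pi_\sigma$ is nonincreasing, and it vanishes when $\nu_m(\sigma)\ge H$. We claim that
\begin{equation}\label{eq:transport}
\sum_{\sigma\le N}\pi_\sigma\big(\bar\nu_m(\sigma)-\nu_m(\sigma)\big)\le\frac1I\sum_{K<l\le H}\kappa'_l .
\end{equation}
If $J=1$, the left side vanishes by Lemma~\ref{lem:nonlinear}. Otherwise let $\Delta_l=\kappa'_l-\kappa'_{l-1}\ge0$, with $\kappa'_K=0$. The bound in that lemma equals
\[
\sum_{K<l\le l(\tau)}B(JK-l+1)\Delta_l .
\]
Multiply by $\pi_\tau-\pi_{\tau+1}$ and sum over $\tau$. The coefficient of $\Delta_l$ becomes $\pi_\tau B(JK-l+1)$, where $\tau$ is the first level with $l\le l(\tau)$. Suppose that $\pi_\tau>0$. Then either $JK-l+1\ge x(\tau)$ or $l=K+1$, and in both cases $\pi_\tau\le\alpha_m(JK-l+1)$. By admissibility, the coefficient is at most $(H-l+1)_+/I$. This proves \eqref{eq:transport}.

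Let $\mu=JK-|U(\sigma)|$. By \eqref{eq:interlace}, we have $x(\sigma)\ge\max(Y,\mu)$ and
\[
\min\{H,\nu_m(\sigma)\}+\pi_\sigma\big(\bar\nu_m(\sigma)-\nu_m(\sigma)\big)\ge|U(\sigma)|-\pi_\sigma\rho_m-(1-\pi_\sigma)(x(\sigma)-\mu).
\]
Sum this over $m$ and over the levels at which $U(\sigma)$ is nonempty, and apply (Z3). With \eqref{eq:sym}, \eqref{eq:transport} and Lemma~\ref{lem:linear}, we obtain
\[
\Phi_N(H)\ge\mathrm{Lin}+\sum_{j,k}(I-z_{jk})(N-u_j-v_k)_+ .
\]

If $u_J+v_K\ge N$, the sum vanishes and $\mathrm{Lin}\ge H(Ju_J+Kv_K)\ge NIH$. This suffices because $Z\ge IY$, which for $Y\ge0$ is (Z3) with $\mu=0$ and $x_m=Y$.

Otherwise (Z1) allows us to drop the positive parts. The bound becomes $N(IJK-Z)$ plus a linear form in $(u,v)$. The coefficient of $u_j$ is $\sum_kz_{jk}-(q_2+1-2j)$. By (Z2), these coefficients have nonnegative partial sums. Since $u$ is nonincreasing and nonnegative, its contribution is nonnegative. The same holds for $v$.
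\end{proof}

\subsection{Proof of Proposition~\ref{prop:res}(a)}

At $H=JK-I+1$ the two claimed bounds agree. By concavity of $\Phi_N$, it therefore suffices to treat $q\le2I-1$. Then $H\ge K\ge15$, and $JK-K\ge2q$ when $J\ge2$. Our default certificate is
\begin{equation}\label{eq:z}
z_{jk}=\min\{2,(q+3-2j-2k)_+\}.
\end{equation}
Its $j$th row and its $j$th column both sum to $(q+1-2j)_+$. So $Z=G(q)$, and (Z2) holds because $q_2,q_3\le q$. Condition (Z1) holds because $z\ne0$ forces $I\ge2$.

\paragraph{Case $2q>J+K$.}
Here $q\ge16$ and $Y>0$. For all $m$, take $\alpha(x)=(x-Y)/\max(x,I)$ if $x<2q$, and $\alpha(x)=1$ otherwise. This is admissible, since \eqref{eq:B} and $J+K\ge2I$ give $IB(x)\le\max(x,I)$.

For $x<2q$, the quantity $I(1-\alpha(x))x$ equals $x(q-x)$ or $I(q-I)$, so it is at most $G(q)$. The right side of (Z3) is therefore at most $G(q)(1-\mu/(2q))_+$. Since $G(q)\ge4q$, this is at most $(G(q)-2\mu)_+$. The entries of $z$ are at most $2$, so (Z3) holds.

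\paragraph{Case $2q\le J+K$.}
Take $\alpha(x)=\min\{1,(x-Y)/I\}$, which is admissible by \eqref{eq:B}. Then
\[
I(1-\alpha(x))(x-\mu)=(q-x)_+(x-\mu)\le G(q-\mu).
\]
So (Z3) holds if deleting the $\mu$ largest entries of $z$ leaves a sum of at least $G(q-\mu)$, for $0\le\mu\le q-2$.

For $q\le1$ there is nothing to check. For $q=2$ and $q=4$, the nonzero entries of \eqref{eq:z} are $(1)$ and $(2,1,1)$, and the condition holds. For $q\ge6$, the function $G(q)-G(q-\mu)-2\mu$ is concave in $\mu$. It is nonnegative at $\mu=0$ and at $\mu=q-2$, so the condition holds again.

It remains to treat $q\in\{3,5\}$, where $I\ge2$. Suppose first that $K>I$. Then $J+K\ge30$ gives $(K-I)(J-1)\ge4$. Hence $q_3\le1$, and the column conditions in (Z2) are void. Take $z_{jk}=(q+1-2j)_+/K$. Its entries are at most $1$, and $G(q-\mu)\le(G(q)-\mu)_+$, so all conditions hold with $Z=G(q)$.

If $I=J=K$, let $z$ vanish outside its upper left corner, which we take to be
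\[
\frac12\begin{pmatrix}3&1\\1&0\end{pmatrix}\quad(q=3),\qquad
\frac14\begin{pmatrix}9&6&1\\6&2&0\\1&0&0\end{pmatrix}\quad(q=5).
\]
The partial row sums are $(2,\frac52)$ and $(4,6,\frac{25}4)$, which gives (Z2). Deleting the largest entries one by one leaves $(\frac52,1)$ and $(\frac{25}4,4,\frac52,1)$. The required values are $(2,1)$ and $(6,4,2,1)$. In both cases $Z=G(q)+\eta(q)$, and Lemma~\ref{lem:cert} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:res}(b)}

By concavity, we may assume that $Y=3(r+1)K$. Put $\rho=\sum_m\rho_m=r(I+J+K-2)$. Then
\[
H\ge K,\qquad Y\ge6K,\qquad Y\ge\rho+K,\qquad Y\ge2I+2\rho_m .
\]
Let $J'=\lfloor6(J-1)/7\rfloor$ and $K'=\lfloor6(K-1)/7\rfloor$. Since $J\ge12(r+1)\ge24$,
\begin{equation}\label{eq:spread}
(J-1)(K-1)\ge J'K'\ge\big(\tfrac{11}{14}\big)^2JK\ge7(r+1)K\ge2q .
\end{equation}
Take $\alpha_m(x)=(x-Y)/(x-\rho_m)$ if $x<2q$, and $\alpha_m(x)=1$ otherwise. This is admissible, because $IB(x)\le I+x/2\le x-\rho_m$ for $x\ge Y$.

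Let $z$ equal $(IY-\rho)/(J'K')$ on the upper left $J'\times K'$ block, $\rho$ at $(J,K)$, and zero elsewhere. Then $Z=IY$, and (Z1) follows from \eqref{eq:spread}.

The $m$th term on the right side of (Z3) is
\[
\rho_m+(1-\alpha_m(x_m))(x_m-\rho_m-\mu)\le\rho_m+(Y-\rho_m)\Big(1-\frac{\mu}{2q}\Big)_+ .
\]
The sum of these bounds is $\rho+(IY-\rho)(1-\mu/(2q))_+$. So (Z3) follows from \eqref{eq:spread}.

We check (Z2) for rows. For $j=J$, it reads $I(JK-H)\ge J(IK-H)$, which is true. For $j<J$, it suffices to show that
\[
\min\{1,j/J'\}\,\big((I-1)Y+K\big)\ge j\big(Y+I-j-(J-I)(K-1)\big).
\]
Both sides are affine in $I\in[1,J]$. At $I=1$, the right side is nonpositive by \eqref{eq:spread}. At $I=J$, it equals $j(Y+J-j)$. This is at most $\frac76jY\le j(J-1)Y/J'$, and it is also at most $(J-1)(Y+1)\le(J-1)Y+K$. The columns are treated in the same way, with $I\in[1,K]$.

Lemma~\ref{lem:cert} now gives $\Phi_N(H)\ge N(IJK-IY)=NIH$. \qed

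\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

Choose bases in which the true factors are the last $r$ basis vectors of each mode. We first construct a zero $w_0$ of $R$ at which $T$ is a submersion. Keep the $r$ true components. For each pair $j,k\ge2$ not used by them, add the component $(0,e_j,e_k)$. Add the $I+1$ components $(a,e_1,e_1)$ with $a=e_1,\dots,e_I,-\sum_ie_i$. This uses $(J-1)(K-1)+I+1\le JK-I+2$ components, and we set the others to zero.

Varying the vectors $a$ reaches all entries with $j,k\ge2$. Varying $b$ and $c$ in the last $I+1$ components reaches the remaining entries. So $dT$ is onto at $w_0$. All three factor matrices have full rank. By scaling the added components, we may take $w_0$ arbitrarily close to $w^\star$.

Let $\Delta$ act on mode $\iota$ by $\operatorname{diag}(\varepsilon^{u^\iota_i})$. It fixes $w^\star$ and $T^\star$. For a small neighborhood $\mathcal V$ of $w_0$, put
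\[
\mathcal A=\{\Delta w:\ w\in\mathcal V,\ \|\Delta(T(w)-T^\star)\|\le\varepsilon\}.
\]
Since $T$ is a submersion, $\operatorname{vol}\mathcal A\ge c\,\varepsilon^{e_1}$ for some $c>0$, where
\[
e_1=H\sum_{\iota,i}u^\iota_i+\sum_{i,j,k}(1-u^1_i-u^2_j-u^3_k)_+ .
\]

Consider the triples $\Gamma$ of unipotent upper triangular matrices acting on the first $n_\iota-r$ coordinates of each mode. They form a group that fixes $w^\star$ and $T^\star$. For $\Gamma$ in a fixed small neighborhood of the identity, $\Gamma\mathcal A\subset W$ and $R=O(\varepsilon^2)$ on $\Gamma\mathcal A$.

If $\Gamma\mathcal A$ meets $\Gamma'\mathcal A$, then $\Delta^{-1}\Gamma^{-1}\Gamma'\Delta$ is bounded, because the factor matrices have full rank at $w_0$. For fixed $\Gamma$, such $\Gamma'$ have Haar measure $O(\varepsilon^{e_2})$, where
\[
e_2=\sum_\iota\ \sum_{i<i'\le n_\iota-r}(u^\iota_i-u^\iota_{i'})=\sum_{\iota,i}(n_\iota-r+1-2i)u^\iota_i .
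\]
A maximal disjoint family of the sets $\Gamma\mathcal A$ therefore has at least $c'\varepsilon^{-e_2}$ members. By \eqref{eq:vol}, $2\lambda\le e_1-e_2$. Substituting $(1-x)_+=1-x+(x-1)_+$ gives the stated bound. \qed

\end{document}
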